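# Stationary Trials for $q$-Gaussian Distributions: A Lower Bound on the Scaling Exponent and a Critical Index for the Generalized de Moivre–Laplace Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The de Moivre–Laplace theorem describes the number of successes in one infinite sequence of trials. Suyari and Scarfone have proposed a generalization with a $q$-Gaussian limit at the scale $n^{q/2}$ for $0<q<2$, but their model defines a separate distribution for each $n$. This paper asks when stationary binary trials can have a $q$-Gaussian limit at the scale $n^H$, where $0<H<1$. For $0<q<1$ we prove the lower bound $H\ge 2(1-q)/(5-3q)$, with no assumption other than stationarity. The scale $n^{q/2}$ is therefore impossible for $q<(9-\sqrt{33})/6\approx0.543$, and stationary trials cannot approximate the $q$-binomial distribution for $q<3/5$. Conversely, for every $H$ and all $q<1$ sufficiently close to $1$, we construct an $H$-self-similar process with stationary increments whose marginal is exactly the compactly supported $q$-Gaussian. It follows that there is a critical index $q_c(H)<1$ such that, for $0<q<2$, the trials exist if and only if $q\ge q_c(H)$. They can then be chosen ergodic, with any success probability in $(0,1)$. We do not determine the value of $q_c(H)$.

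## I. Introduction

A binomial distribution is a formula for each $n$, and it is also the law of the partial sums of a single sequence of trials. Deforming the formula does not necessarily preserve the second property.

Suyari and Scarfone [1] derive a $q$-binomial distribution from the equation $dy/dx=y^q$. They state a de Moivre–Laplace theorem for it, with scale $n^{q/2}$ throughout $0<q<2$, and interpret it as a microscopic model of correlated trials. The trials are assumed rather than constructed. To see how far this interpretation can be carried, we require only that the mechanism does not change with time.

By *stationary trials* we mean a stationary sequence $\xi_i\in\{0,1\}$ with $P(\xi_i=1)=r\in(0,1)$. Put $S_n=\xi_1+\dots+\xi_n$, and let $\mathcal G_{q,\beta}$ be the law with density proportional to $\exp_q(-\beta x^2)$. We ask for which $q\in(0,2)$ and $H\in(0,1)$ one can have
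$$
\frac{S_n-nr}{n^H}\ \Rightarrow\ \mathcal G_{q,\beta}. \tag{1}
$$

The difficult case is $q<1$. The limit then has compact support, so it is not a mixture of normal laws. Moreover, a process realizing it must obey a deterministic bound on its increments at all scales, while approaching that bound with a prescribed power-law probability.

### A. Contributions: A Critical Index for Stationary Trials

The argument has four steps.

(i) We reduce (1), for $q<1$, to the existence of a self-similar process with stationary increments and a $q$-Gaussian marginal.

(ii) We prove that (1) with $q<1$ forces $H\ge2(1-q)/(5-3q)$ (Theorem 5). The obstruction holds at finite $n$ and applies to real-valued summands as well.

(iii) For every $H\in(0,1)$, we construct the required process for all $q<1$ close enough to $1$, locally uniformly in $H$ (Theorem 11).

(iv) We deduce the existence of the critical index (Theorem 12). The scaling law $n^{q/2}$ of [1] is realized by ergodic trials on an interval $q_0\le q<2$, with a nonexplicit $q_0<1$. No stationary trials realize it at $q=0.5$, one of the three values plotted in [1] (Corollary 13).

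### B. Related Works and Organization

Umarov, Tsallis and Steinberg [2] formulate a central limit theorem through a deformed notion of independence. Exchangeable binary variables give compactly supported $q$-Gaussian limits [3, 4], but at the scale $n$, so the frequency of successes has a random limit. Hahn, Jiang and Umarov [5] obtain $q\ge1$ at the scale $\sqrt n$ from mixtures of normal laws, and show that no such mixture represents $q<1$.

The closest recent result is that of Bagci and Oikonomou [6], who reach every $q<2$ at the scale $\sqrt n$. Their summands are real-valued martingale differences generated by a time-dependent feedback rule. We know of no earlier construction with $q<1$ from stationary trials at a scale $n^H$ with $H<1$, and of no earlier lower bound relating $H$ to $q$.

If the normalization is unrestricted, ergodic sums can have arbitrary limit laws [7]. Power normalizations lead to self-similar processes by an idea of Lamperti [8]. O'Brien and Vervaat [9] study general restrictions on the marginals of these processes, and Kamae [10] constructs examples with bounded marginals. Our task is to prescribe a bounded marginal exactly.

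Several of our tools are classical. The use of positive definiteness on the line goes back to von Neumann and Schoenberg [11], and our random series are of Weierstrass–Mandelbrot type [12]. Lemma 7 is a version of the finite-dimensional helices of Kahane [13] and Talagrand [14], and it reuses coordinates across distant scales as Assouad does [15]. Lemma 6 rests on the representation of multiply monotone functions [16].

Section II contains the reduction and Section III the lower bound. Section IV constructs two auxiliary processes, which are combined in Section V. Section VI applies the results to [1], and Section VII concludes.

## II. Mathematical Preliminaries

### A. The $q$-Gaussian and $q$-Binomial Distributions

We write $\ln_qx=(x^{1-q}-1)/(1-q)$ and $\exp_q(x)=[1+(1-q)x]_+^{1/(1-q)}$, with the usual limits at $q=1$. For $0<q<1$ we put
$$
m=\frac1{1-q},\qquad G_m(u)=\exp_q(-u)=(1-u/m)_+^m .
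$$
The Kolmogorov distance is denoted by $d_K$.

The $q$-binomial distribution [1, Definition 10] is $b_q(k;n,r)=\exp_q(W_n(k)+c_n)$, where $c_n$ makes the total mass one and
$$
W_n(k)=\sum_{i\le n}\ln_qi-\sum_{i\le k}\ln_qi-\sum_{i\le n-k}\ln_qi+\frac{k^{2-q}\ln_{2-q}r+(n-k)^{2-q}\ln_{2-q}(1-r)}{2-q}.
$$
For $q<1$ the positive part in $\exp_q$ is needed, because $\ln_q$ is bounded on $(0,1]$. Since $c_n$ sits inside $\exp_q$, it also changes the width of the distribution. The next calculation shows that the resulting exponent differs from the $q/2$ stated in [1]. We shall treat both exponents.

**Proposition 1.** *Let $0<q<1$ and $H=q/(3-q)$. If $S_n$ has law $b_q(\cdot\,;n,r)$, then (1) holds for some $\beta>0$.*

*Proof.* Direct subtraction gives
$$
W_n(k)-W_n(k-1)=\frac1{1-q}\Big[\Big(\frac{n-k+1}{1-r}\Big)^{1-q}-\Big(\frac kr\Big)^{1-q}\Big]+O\big(k^{-q}+(n-k+1)^{-q}\big).
$$
For large $n$, this has the sign of $nr-k$ once $|k-nr|$ exceeds a constant. For $k-nr=o(n)$, it equals $-(1+o(1))(k-nr)/(n^qr(1-r))+O(n^{-q})$.

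Put $k=nr+xn^H$ and note that $2H-q=-(1-q)H$. Summation gives, uniformly for bounded $x$,
$$
b_q(k;n,r)=n^{-H}\Big[\lambda_n-\frac{(1-q)x^2}{2r(1-r)}+o(1)\Big]_+^m ,
$$
where $\lambda_n$ is an increasing affine function of $c_n$. If $\lambda_n$ is replaced by a fixed $\lambda>0$, the sign property shows that only bounded $x$ contribute. The total mass then converges to the corresponding integral, which increases strictly from $0$ to $\infty$ with $\lambda$. Hence $\lambda_n$ converges to the value for which this integral is one, and (1) follows. ∎

### B. Self-Similar Processes and Stationary Trials

**Definition 2.** An *$H$-process* is a continuous process $(Z_t)_{t\in\mathbb R}$ in a Euclidean space, with $Z_0=0$, such that $(Z_{s+ct}-Z_s)_t$ has the law of $(c^HZ_t)_t$ for all $s\in\mathbb R$ and $c>0$. We denote by $\mathcal K_H$ the set of compactly supported functions $F$ on $[0,\infty)$ for which $F(x^2)$ is a nonnegative multiple of the density of $X_1$ for some real $H$-process $X$.

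Mixtures of $H$-processes are $H$-processes, so $\mathcal K_H$ is a convex cone. If $|X_1|\le a$ almost surely, then almost surely $|X_t-X_s|\le a|t-s|^H$ for all $s,t$.

**Proposition 3 (From Trials to Processes).** *If stationary trials satisfy (1) with $0<q<1$, then $G_m\in\mathcal K_H$.*

*Proof.* Extend the trials to a two-sided sequence and interpolate $S$ linearly. Put $Y_t=T^{-H}(S_{Tt}-rTt)$, where $\log T$ is uniform on $[N,2N]$ and independent of the trials. As $N\to\infty$, each ratio $(Y_t-Y_s)/|t-s|^H$ converges in law to $\mathcal G_{q,\beta}$. Hence $(Y_t)_{t\in\mathbb Q}$ converges in law along a subsequence.

A time shift of $S$ differs from an integer shift by at most one step, which changes $Y$ by $O(T^{-H})$. A fixed dilation changes the law of $T$ by $O(1/N)$ in total variation. The limit therefore has the invariance in Definition 2 for rational $s,c$. Since $\mathcal G_{q,\beta}$ has compact support, the limit is $H$-Hölder on $\mathbb Q$. Its continuous extension, multiplied by $\sqrt\beta$, is the required process. ∎

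**Proposition 4 (From Processes to Ergodic Trials).** *Let $X$ be a real $H$-process such that $a=\sup_{s\ne t}|X_t-X_s|/|t-s|^H$ has finite mean. For every $r\in(0,1)$ there are ergodic stationary trials with $(S_n-nr)/n^H\Rightarrow X_1$.*

*Proof.* Put $A_j(t)=2^{-j}\int_0^{2^j}X_{t+s}\,ds$ and $B_j=A_j-A_{j+1}$. The processes $B_j$ are jointly stationary, together with the shift-invariant variable $a$, and
$$
|B_j|\le a2^{jH},\qquad |B_j'|\le a2^{j(H-1)},\qquad X_n=\sum_{j\in\mathbb Z}\big(B_j(n)-B_j(0)\big). \tag{2}
$$

*Construction.* Take nested partitions of $\mathbb R$ into blocks of length $4^j$, $j\ge1$, with uniformly random integer offsets. Under the unit shift these partitions form the $4$-adic odometer, which is ergodic. Attach an independent copy of $X$ to every block, and mark each block of level $j$ independently with probability $1/j$. A block *uses* the copy attached to the smallest marked block containing it. Such a block exists because $\sum1/j=\infty$.

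Let $d_j(t)$ be the distance from $t$ to the endpoints of its level-$j$ block. With the copy used by that block, define
$$
\tilde B_j(t)=\min\{1,2^{-j}d_j(t)\}\,B_j(t)\,\mathbf 1_{\{a\le j\}}.
$$
This function has Lipschitz constant at most $2j2^{j(H-1)}$. For large $j_0$, the variables
$$
p_i=r+\sum_{j\ge j_0}\big(\tilde B_j(i)-\tilde B_j(i-1)\big)
$$
therefore lie in $[0,1]$. They are stationary with mean $r$.

*Limit law.* Put $J=\lfloor\log_2n\rfloor$. Since $\mathbb Ea<\infty$,
$$
\mathbb E|\tilde B_j(n)-\tilde B_j(0)|\le C\min\{2^{jH},n2^{j(H-1)}\},
$$
and the same holds for $B_j$. The levels $|j-J|>K$ thus contribute $O(2^{-cK}n^H)$ in $L^1$, both to $\sum_{i=1}^n(p_i-r)$ and to the series in (2).

For fixed $K$, with probability tending to one, all levels $|j-J|\le K$ use one and the same copy at $0$ and $n$, and their cutoff factors equal one there. Letting $n\to\infty$ and then $K\to\infty$ gives $n^{-H}\sum_{i=1}^n(p_i-r)\Rightarrow X_1$.

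*Ergodicity.* A bounded function of finitely many $\tilde B_j(i)$ can be approximated in $L^2$ by functions of the partitions and of the marks and copies of finitely many blocks. Given the partitions, the shifts of such a function have finite-range dependence. Its ergodic averages consequently have the same limit as those of its conditional expectation given the partitions. That limit is constant, so $(p_i)$ is ergodic.

*Rounding.* Take an independent uniform $U\in[0,1)$ and put $S_n=\lfloor U+p_1+\dots+p_n\rfloor$. Its increments $\xi_i$ are binary. The pair $(p_i,\xi_i)$ is stationary, because the fractional part stays uniform and independent of $(p_i)$. Almost every ergodic component of this pair has the same law of $(p_i)$ and satisfies $|S_n-\sum_{i=1}^np_i|<1$ for all $n$. Any such component gives the trials. ∎

## III. Lower Bound on the Scaling Exponent Derived from Positive Definiteness

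Stationarity links the laws of sums of different lengths. When $H$ is small, finitely many of these links already exclude the $q$-Gaussian shape.

**Theorem 5 (Lower Bound).** *Let $0<q<1$ and*
$$
0<H<\frac{2(1-q)}{5-3q}. \tag{3}
$$
*There are $N$ and $\varepsilon>0$, depending only on $q$ and $H$, such that the partial sums of every stationary real sequence satisfy*
$$
\max_{1\le l\le N}d_K\Big(\frac{S_{nl}-nlr}{a\,l^H},\ \mathcal G_{q,1}\Big)\ge\varepsilon
$$
*for all $n\ge1$, $a>0$ and $r\in\mathbb R$. In particular, (1) is impossible, even if $n^H$ is multiplied by a slowly varying function.*

*Proof.* Since $a$ is arbitrary, we may rescale the $q$-Gaussian to have density proportional to $(1-x^2)_+^m$. Let $\varphi$ be its characteristic function and put $\alpha=1/H$. Condition (3) reads $\alpha>m+3/2$.

*Step 1: $K(t)=\varphi(|t|^H)$ is not positive definite.* The function $\varphi(x)$ is a constant times $x^{-m-1/2}J_{m+1/2}(x)$. The expansion of the Bessel function [17, Ch. VIII] gives, for $x\ge1$,
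$$
\varphi(x)=\operatorname{Re}\big(e^{\mathrm ix}A(x)\big),\qquad A(x)=A_0x^{-m-1}(1+O(1/x)),\qquad A^{(l)}(x)=O(x^{-m-1-l}),
$$
with $A_0\ne0$. Choose a smooth, even, compactly supported, positive definite function $\psi$ with $\psi(1)>0$. If $K$ were positive definite, then $K(t)\psi(t/T)$ would be too, and so
$$
I=\int_0^\infty K(t)\psi(t/T)\cos(\omega t)\,dt\ge0
$$
for all $T,\omega>0$.

Take $T=\lambda^\alpha$ and $\omega=H\lambda/T$, and substitute $t=x^\alpha$. Let $\chi$ be smooth, zero on $[0,1]$ and one on $[2,\infty)$. As $\lambda\to\infty$,
$$
I=O(1)+\frac\alpha2\sum_\pm\operatorname{Re}\int\chi(x)A(x)x^{\alpha-1}\psi\big((x/\lambda)^\alpha\big)\,e^{\mathrm i(x\pm H\lambda(x/\lambda)^\alpha)}dx .
$$
The derivative of the phase is $1\pm(x/\lambda)^{\alpha-1}$, whose $l$th derivative is $O(x^{-l})$ on the support. It vanishes only for the minus sign, at $x=\lambda$. Away from a fixed neighborhood of $x/\lambda=1$, each integration by parts gains a factor $1/x$. That region, and the whole term with the plus sign, therefore contribute $O(1)$.

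Near the critical point put $x=\lambda y$. The phase becomes $\lambda(y-Hy^\alpha)$, with a nondegenerate critical point at $y=1$. Stationary phase yields
$$
I=\lambda^{\alpha-m-3/2}\Big(\operatorname{Re}\big(c\,e^{\mathrm i(1-H)\lambda}\big)+o(1)\Big)+O(1),\qquad c\ne0 .
$$
This is negative for suitable large $\lambda$, a contradiction.

*Step 2: comparison with a stationary sequence.* By continuity, positive definiteness fails on a finite set of rational points. Hence, for some $\tau>0$ and $N$, the matrix $(K(\tau(j-l)))_{0\le j,l\le N}$ has a negative eigenvalue.

The Gram matrix of the variables $\exp(\mathrm i\tau^H(S_{nj}-njr)/a)$, $0\le j\le N$, is positive semidefinite. By stationarity, its entry at lag $l>0$ is the characteristic function of $(S_{nl}-nlr)/(al^H)$ at $(\tau l)^H$. If the maximum in the theorem could be arbitrarily small, these Gram matrices would converge to the matrix above, which is impossible. ∎

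## IV. Two Self-Similar Processes in Finite Dimension

In this section and the next, fix $h\in(0,1/2)$ and let $H\in[h,1-h]$. All constants are uniform in $H$. The letters $n$ and $k$ now denote dimension parameters. We write $D=d/du$ and
$$
I^nb(u)=\int_u^\infty\frac{(v-u)^{n-1}}{(n-1)!}\,b(v)\,dv .
$$

**Lemma 6 (Projection).** *Let $Z$ be an $H$-process in $\mathbb R^{2n+1}$ with $V=|Z_1|^2\in(0,1]$, and put*
$$
\mathcal Tb(u)=\mathbb E\big[V^{-n-1/2}\,b(u/V)\big].
$$
*If $b\ge0$ is bounded with bounded support, then $I^n\mathcal Tb\in\mathcal K_H$.*

*Proof.* We may assume $b\ne0$. Take $X=\sqrt T\,\langle Z,\mathbf e\rangle$, where $\mathbf e$ is uniform on the unit sphere, $T$ has density proportional to $v^{n-1/2}b(v)$, and $Z,\mathbf e,T$ are independent. A coordinate of $\mathbf e$ has density proportional to $(1-x^2)_+^{n-1}$. The density of $X_1$ is thus proportional to $\mathbb E[V^{-1/2}(I^nb)(x^2/V)]=(I^n\mathcal Tb)(x^2)$. ∎

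If $V$ were constant, projection would give a $q$-Gaussian immediately. We use two substitutes for such a process.

### A. A Process with Nearly Constant Radius

**Lemma 7.** *For all $n\ge n_0(h)$ there is an $H$-process in $\mathbb R^{2n+1}$ with $1-n^{-1/2-h/2}\le|Z_1|^2\le1$.*

*Proof.* Let $\phi(x)=e^{-2Hx}|\exp(\mathrm ie^x)-1|^2$. Then $\phi(x)\le4e^{-2h|x|}$ and $|\phi'(x)|\le Ce^{(1-2h)|x|}$. Hence $|\phi(x+\epsilon)-\phi(x)|\le C\epsilon^he^{-h|x|}$ for $0\le\epsilon\le1$. The $1$-periodic function $\Phi(x)=\sum_{l\in\mathbb Z}\phi(x+l)$ is therefore $h$-Hölder. It is also bounded below by a positive constant.

Choose $x_j$ independently and uniformly in $[(j-1)/N,j/N]$, for $1\le j\le N$. For fixed $x$, each term $N^{-1}\Phi(x_j+x)$ ranges over an interval of length $CN^{-1-h}$. By Hoeffding's inequality, their sum differs from $\int_0^1\Phi$ by more than $N^{-1/2-3h/4}$ with probability at most $2\exp(-cN^{h/2})$. A union bound over a grid of mesh $N^{-1/h}$ gives, for large $N$, a deterministic choice with
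$$
\sup_x\Big|\frac1N\sum_j\Phi(x_j+x)-\int_0^1\Phi\Big|\le CN^{-1/2-3h/4}. \tag{4}
$$

Put $J=\lceil2h^{-1}\log N\rceil$ and let $\mathbf e_{j,l}$ be the standard basis of $\mathbb C^{NJ}$. Take $U$ uniform on $[0,J]$ and $\zeta_{jl}$ uniform on the unit circle, all independent. Define
$$
Z_t=N^{-1/2}\sum_{j=1}^N\sum_{l\in\mathbb Z}\omega_{jl}^{-H}\big(e^{\mathrm i\omega_{jl}t}-1\big)\zeta_{jl}\,\mathbf e_{j,\,l\bmod J},\qquad\omega_{jl}=e^{l+x_j+U}.
$$
The series converges locally uniformly. A time shift rotates the $\zeta_{jl}$, and a dilation shifts $U$ modulo $J$, so $Z$ is an $H$-process.

The diagonal terms of $|Z_1|^2$ sum to $N^{-1}\sum_j\Phi(x_j+U)$. Each coefficient satisfies $\omega^{-H}|e^{\mathrm i\omega}-1|\le2e^{-h|\log\omega|}$, and two terms sharing a coordinate have values of $\log\omega$ at least $J$ apart. The cross terms therefore total $O(e^{-hJ/2})=O(1/N)$. Choose $N\asymp n/\log n$ with $NJ\le n$, apply (4), and multiply $Z$ by a constant. ∎

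### B. A Process with a Power-Law Edge

The second process has a widely spread radius, but its density is smooth and vanishes to finite order at its largest value.

**Lemma 8.** *There are positive integers $k,\gamma$, depending only on $h$, and $H$-processes in $\mathbb R^{2k+1}$ with $V=|Z_1|^2\in(0,1]$, such that the following hold.*

*(a) The function $M(s)=\mathbb EV^{s-k-1/2}$ is holomorphic for $\operatorname{Re}s>-2$, and*
$$
M(s)=c_H(s+2)^{-\gamma}+O\big(|s+2|^{-\gamma-1}\big)\qquad(\operatorname{Re}s\ge-1), \tag{5}
$$
*where $c_H$ lies between two positive constants.*

*(b) Every sequence in $[h,1-h]$ has a subsequence along which $M$ converges, locally uniformly in $\operatorname{Re}s>-2$, to a function $M_*(s)=\mathbb EV_*^{s-k-1/2}$ that satisfies (a), with $V_*\in(0,1]$.*

*Proof.* Apply Lemma 7 with a fixed large $n$, and multiply the process by the square root of an independent variable with a smooth density supported in $[1/2,1]$. This gives an $H$-process $Z'$ for which $Y=|Z'_1|^2$ has a smooth density supported in $[1/4,1]$, with uniform bounds on each derivative. Put $k=n+1$.

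*Step 1: a process with one dominant scale.* Let $0<w\le w_0$, where $w_0=w_0(h)$ is small, and put $L=1/w$ and $\ell=w^{-1/h}$. Let $g$ be the $2\ell$-periodic function that rises linearly from $0$ to $1$ on $[0,1]$, equals $1$ on $[1,\ell]$, falls linearly to $0$ on $[\ell,\ell+1]$, and vanishes on $[\ell+1,2\ell]$. Define
$$
X_t=\sum_{l\in\mathbb Z}\omega_l^{-H}\big(g(\omega_lt+\vartheta_l)-g(\vartheta_l)\big),\qquad\omega_l=e^{lL+U},
$$
with $U$ uniform on $[-L/2,L/2]$ and $\vartheta_l$ uniform on $[0,2\ell]$, all independent. As in Lemma 7, this is an $H$-process.

The $l$th term of $X_1$ is at most $e^{-h|lL+U|}$ in modulus. If $X^0$ denotes the term with $l=0$, then
$$
|X^0|\le1,\qquad|X_1-X^0|\le Ce^{-h/(2w)}. \tag{6}
$$

Put $\alpha=1/H$ and $\alpha'=1/(1-H)$, so that $\alpha+\alpha'=\alpha\alpha'$. Let $\sqrt w\le z\le1$. The event $|X^0|>z$ requires $z^{\alpha'}<\omega_0<z^{-\alpha}$. For small $w_0$, this range lies within $[e^{-L/2},e^{L/2}]$ and below $\ell-1$. An interval of length $\omega_0$ then meets at most one sloping part of $g$. For each of the two sloping parts, the starting points giving an overlap greater than $z\omega_0^H$ have measure $1+\omega_0-2z\omega_0^H$. Hence
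$$
L\ell\,P(|X^0|>z)=\int_{z^{\alpha'}}^{z^{-\alpha}}(1+\omega-2z\omega^H)\,\frac{d\omega}\omega .
$$
Differentiating, we find that on $(w,1]$ the density of $(X^0)^2$ is $\lambda(u)/(L\ell)$, where
$$
\lambda(u)=\frac{\alpha\alpha'+\alpha u^{-\alpha/2}-(2\alpha-1)\alpha'u^{\alpha'/2}}{2u}.
$$
This function does not depend on $w$. It satisfies $\lambda(1)=0$ and $\lambda'(1)=-(\alpha\alpha')^2/4$. Extending it by zero for $u>1$, we may write $\lambda(u)=(1-u)_+\lambda_1(u)$, with $\lambda_1$ smooth on $(0,\infty)$ and $\lambda_1(1)>0$.

*Step 2: mixing over $w$.* Put $B=2+1/h$ and fix an integer $A\ge B+k+1$. Choose $w\in(0,w_0]$ with density proportional to $w^AL\ell$. With $X$ and $Z'$ independent, set
$$
Z=\big(\sqrt{1-2w}\,X,\ \sqrt w\,Z'\big),\qquad V=(1-2w)X_1^2+wY .
$$
We regard $Z$ as a process in $\mathbb R^{2k+1}$. By (6), $0<V\le1$.

Let $f_w$ be $L\ell$ times the density of $(1-2w)(X^0)^2+wY$ at fixed $w$. Up to a constant factor, the density of $V$ is $p_0+p_1$, where
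$$
p_0(u)=\int_0^{w_0}w^Af_w(u)\,dw
$$
and $p_1$ accounts for replacing $X^0$ by $X_1$. By (6) and the smoothness of the density of $Y$,
$$
|p_1^{(l)}|\le C_l\int_0^{w_0}w^{A-l-2}L\ell\,e^{-h/(2w)}\,dw<\infty\qquad(l\ge0).
$$
Thus $p_1$ is smooth on $\mathbb R$. Being supported in $[0,1]$, it vanishes to infinite order at both endpoints.

*Step 3: regularity of $p_0$.* The function $f_w$ vanishes for $u<w/4$ and satisfies
$$
|f_w^{(l)}|\le C_lw^{-B-l},\qquad f_w(u)=\frac1{1-2w}\,\mathbb E\,\lambda\Big(\frac{u-wY}{1-2w}\Big)\quad(u\ge3w). \tag{7}
$$
On a compact subset of $(0,1)$, the formula in (7) bounds the derivatives for small $w$, and the inequality bounds them for the other $w$. Hence $p_0$ is smooth there.

For $u\le1/2$, use the inequality when $u\le3w$ and the formula otherwise. This gives $|u^lf_w^{(l)}(u)|\le C_lw^{-B}\mathbf 1_{\{w\le4u\}}$, and therefore
$$
|u^lp_0^{(l)}(u)|\le C_lu^{A+1-B}\le C_lu^{k+2}.
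$$
For $0<t\le w_0$, the formula in (7) and the substitution $w=tz$ give
$$
p_0(1-t)=t^{A+2}\,\mathbb E\int_0^{1/(2-Y)}z^A\,\frac{1-z(2-Y)}{(1-2tz)^2}\,\lambda_1\Big(\frac{1-t-tzY}{1-2tz}\Big)dz .
$$
The expectation is smooth up to $t=0$ and is bounded below by a positive constant at $t=0$.

*Step 4: the transform.* Let $p$ be the density of $V$ and put $\Pi(y)=e^{(k+3/2)y}p(e^{-y})$. By Steps 2 and 3, $\Pi$ is smooth on $[0,\infty)$, it and each of its derivatives are uniformly bounded, and it vanishes at $0$ to order exactly $A+2$. Moreover,
$$
M(s)=\int_0^\infty e^{-(s+2)y}\,\Pi(y)\,dy .
$$
Put $\gamma=A+3$. Integrating by parts $\gamma+1$ times proves (5), with $c_H=\Pi^{(\gamma-1)}(0)$. Part (b) follows from the Arzelà–Ascoli theorem, applied to $\Pi$ and its derivatives, and from dominated convergence. ∎

## V. Exact $q$-Gaussian Marginals via a Constructive Approach

We split $G_m$ into a main part and a small remainder. The main part comes from Lemma 7. The remainder is represented exactly by Lemma 8, which is possible under two sign conditions and finitely many linear conditions. We first identify these conditions, and then show that the remainder can be chosen to meet them.

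### A. Exact Representation of the Remainder

Take $k,\gamma,M$ from Lemma 8 and put $j=\gamma+1$. Define
$$
\mathcal L=\big(-D-\tfrac12\big)(-D)^{k+j},\qquad\|\sigma\|=\int_0^\infty|\sigma(v)|\,v^{j-1}e^{v/2}\,dv .
$$
For a real function $\sigma$ of finite norm, put
$$
g(u)=\int_u^\infty e^{(v-u)/2}\sigma(v)\,dv,\qquad\hat\sigma(s)=\int_0^\infty g(u)u^{s+j-1}\,du. \tag{8}
$$
If $\sigma=\mathcal LR$ with $R$ compactly supported, then $g=(-D)^{k+j}R$.

By (5), there is $s_0=s_0(h)$ such that $M$ has no zeros in $\{\operatorname{Re}s\ge-1,\ |s|\ge s_0\}$, and in that region
$$
\Theta(s):=\frac1{s(s+1)\cdots(s+j-1)\,M(s)}=\frac1{c_Hs}+O(|s|^{-2}). \tag{9}
$$
In the strip $-1\le\operatorname{Re}s\le s_0+1$, one integration by parts gives $|\int_0^vu^{s+j-1}e^{-u/2}du|\le Cv^{j-1}/(1+|s|)$. By Fubini's theorem, $\hat\sigma$ is holomorphic inside the strip, and on the strip
$$
|\hat\sigma(s)|\le C\|\sigma\|/(1+|s|). \tag{10}
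$$

Choose $\theta\in(0,1)$ such that $M$ has no zero on $\operatorname{Re}s=-\theta$. To the right of this line, $M$ has a finite number $\nu$ of zeros, counted with multiplicity. Let $\Lambda\sigma$ be the coefficient vector of the polynomial of degree less than $\nu$ that interpolates $\hat\sigma$ at these zeros, with multiplicity. Conjugation symmetry gives $\Lambda\sigma\in\mathbb R^\nu$. Finally, put
$$
\mathcal B\sigma(u)=\frac{\hat\sigma(0)}{(j-1)!\,M(0)}+\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=-\theta}\Theta(s)\hat\sigma(s)u^{-s}\,ds .
$$
By (9) and (10), $\Lambda$ is bounded, and $\mathcal B$ is bounded into $C[0,u_0]$ for every $u_0$.

**Lemma 9.** *There is $u_0=u_0(h)$ with the following property. Let $R\in C^{k+j+1}[0,\infty)$ have compact support, and put $\sigma=\mathcal LR$. If*
$$
\sigma\ge0\ \text{ on }[u_0,\infty),\qquad\Lambda\sigma=0,\qquad\mathcal B\sigma\ge0\ \text{ on }[0,u_0],
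$$
*then $R\in\mathcal K_H$.*

*Proof.* For $y\ge0$ define
$$
\kappa(y)=\frac1{c_H}+\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=s_0}\Big(\Theta(s)-\frac1{c_Hs}\Big)e^{sy}\,ds .
$$
The integral converges absolutely by (9). It vanishes for $y\le0$, as one sees by moving the line to the right. Thus $\kappa$ has Laplace transform $\Theta$ for $\operatorname{Re}s>s_0$, and $|\kappa(y)|\le Ce^{s_0y}$. Since (9) is uniform in $H$, there are also constants $c,y_0>0$ with $\kappa\ge c$ on $[0,2y_0]$.

With $g$ as in (8), put
$$
b(u)=\int_0^\infty\kappa(y)(ue^y)^jg(ue^y)\,dy .
$$
This function is continuous on $(0,\infty)$, is $O(u^{-s_0})$, and vanishes for large $u$. Its Mellin transform $\int b(u)u^{s-1}du$ equals $\Theta(s)\hat\sigma(s)$ for $\operatorname{Re}s>s_0$.

Let $\mathcal T$ be the operator of Lemma 6 for the process of Lemma 8. It multiplies Mellin transforms by $M(s)$. Hence $\mathcal Tb$ has transform $\hat\sigma(s)/(s(s+1)\cdots(s+j-1))$, which is that of $I^jg$. It follows that $I^k\mathcal Tb=I^{k+j}g=R$. By Lemma 6, it remains to show that $b$ is bounded and nonnegative.

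*Large $u$.* By (8),
$$
b(u)=u^j\int_u^\infty\sigma(v)e^{v/2}\Big(\int_0^{\log(v/u)}\kappa(y)e^{jy}e^{-ue^y/2}\,dy\Big)dv .
$$
The inner integrand is positive on $[0,2y_0]$. Its integral over $[0,y_0]$ is at least $cy_0\exp(-ue^{y_0}/2)$. For $u\ge1$, the integral of its modulus over $[2y_0,\infty)$ is at most $C\exp(-(u-1)e^{2y_0}/2)$. Choose $u_0\ge1$ so that the first bound exceeds the second for all $u\ge u_0$. The inner integral is then nonnegative whatever its upper limit, so $b\ge0$ on $[u_0,\infty)$.

*Small $u$.* In the Mellin inversion formula for $b$, move the line from $\operatorname{Re}s=s_0+1$ to $\operatorname{Re}s=-\theta$. This is justified by (9) and (10). Since $\Lambda\sigma=0$, the zeros of $M$ produce no poles, and the only residue is at $s=0$. Thus $b=\mathcal B\sigma$, which is bounded and nonnegative on $(0,u_0]$. ∎

### B. Approximation with a Prescribed Remainder

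**Lemma 10.** *Let $\|\sigma\|<\infty$, let $\sigma\ge0$ on $[u_0,\infty)$, and let $\varepsilon>0$. There are $\eta>0$ and $m_0$ such that, for all real $m\ge m_0$ and all $H\in[h,1-h]$, some compactly supported $R\in C^{k+j+1}[0,\infty)$ satisfies*
$$
G_m-\eta R\in\mathcal K_H,\qquad\|\mathcal LR-\sigma\|<\varepsilon,\qquad\mathcal LR\ge0\ \text{ on }[u_0,\infty).
$$

*Proof. Step 1: reduction to polynomials.* By approximation, we may assume that $\sigma$ is bounded, has compact support and vanishes near $u_0$. Then $e^u\sigma=f_1^2+(u-u_0)f_2^2$, where $f_1^2=e^u\sigma_+$ and $f_2^2=e^u\sigma_-/(u_0-u)$ are bounded and nonnegative.

Polynomials are dense in $L^2((1+u)u^{j-1}e^{-u/2}du)$, because this measure has an exponential moment. Approximate $f_1,f_2$ by polynomials and add a small positive constant to the resulting expression. In this way we may assume that $\sigma=Qe^{-u}$, with $Q$ a polynomial and $Q\ge c>0$ on $[u_0,\infty)$.

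The map $P\mapsto e^u\mathcal L(Pe^{-u})$ is triangular on polynomials, with diagonal entries $1/2$. Hence $\sigma=\mathcal L(Pe^{-u})$ for a polynomial $P$, say of degree $d$.

*Step 2: the main part.* Let $n$ be large, and let $\mathcal T$ now be the operator of Lemma 6 for the process of Lemma 7. Put
$$
\eta=n^{-3d-1},\qquad\delta=n^{-1/2-h/2},\qquad\Delta=n^{1/2+h/4},
$$
$$
F=(1-\eta P)e^{-u},\qquad f=(-D)^nF=(1-\eta P_n)e^{-u}.
$$
Here $P_n=(1-D)^nP$ has degree $d$ and coefficients $O(n^d)$. Thus $(uD)^l(\eta P_n)=O(1/n)$ on $[0,n^2]$ for each fixed $l\ge0$. In particular, $f>0$ there.

Associate with a function $b$ the function $y\mapsto v^{n+1/2}b(v)$, where $v=e^y$. In this representation, $\mathcal T$ is an average of translations by $\log(1/V)\in[0,2\delta]$. Consequently $(1-\mathcal T)^l$ is an average of $l$-fold differences with steps at most $2\delta$.

For $|v-n|\le4\Delta$ and $l\ge1$, the $l$th $y$-derivative of $\log(v^{n+1/2}e^{-v})$ is $O(\Delta^l)$. The $l$th $y$-derivative of $v^{n+1/2}f(v)$ is therefore $O(\Delta^l)v^{n+1/2}e^{-v}$. A translation by $O(\delta)$ changes $v$ by $o(\Delta)$, and changes $v^{n+1/2}e^{-v}$ by a bounded factor. Since $\delta\Delta=n^{-h/4}$, we obtain
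$$
|(1-\mathcal T)^lf(v)|\le C_ln^{-lh/4}e^{-v}\qquad(|v-n|\le3\Delta). \tag{11}
$$

Fix $N$ with $Nh/4\ge3d+2$, and define
$$
a=\sum_{l=0}^{N-1}(1-\mathcal T)^lf,\qquad f^*=\mathcal T\big(a\,\mathbf 1_{\{|v-n|\le2\Delta\}}\big),\qquad F^*=I^nf^* .
$$
By (11), $a>0$ on $|v-n|\le3\Delta$. Lemma 6 gives $F^*\in\mathcal K_H$, and $F^*$ is supported in $[0,2n)$.

We have $f^*=\mathcal Ta$ for $|v-n|\le\Delta$. Also $0\le f^*\le\mathcal Ta$ for $|v-n|\le5\Delta/2$, and $f^*=0$ elsewhere. Since $\mathcal Ta=f-(1-\mathcal T)^Nf$, the function $\rho=e^v(f-f^*)$ satisfies
$$
|\rho|\le\frac{C\eta}n\ \ (|v-n|\le\Delta),\qquad\rho\ge-\frac{C\eta}n\ \ (v\le n^2),\qquad|\rho|\le C(1+v)^d\ \ (v\ge0). \tag{12}
$$

*Step 3: the error.* Put $n'=n-k-j-1$ and let $T$ have the gamma density $t^{n'-1}e^{-t}/(n'-1)!$. From $F=I^nf$ and $\mathcal LI^n=I^{n'}-\frac12I^{n'+1}$ we get
$$
e^u\mathcal L(F-F^*)(u)=\mathbb E\Big[\Big(1-\frac T{2n'}\Big)\rho(u+T)\Big]. \tag{13}
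$$
By Chernoff's bound, the event $|T-n|>\Delta/2$ has probability $O(\exp(-c'n^{h/2}))$. For $u\le2n$, its contribution to (13) is smaller than every power of $1/n$, by (12) and the Cauchy–Schwarz inequality. On the complementary event, $1-T/(2n')$ lies in $[0,1]$.

It follows from (12) that (13) is at least $-C\eta/n$ for $u\le2n$, and has modulus at most $C\eta/n$ for $u\le\sqrt n$. For all $u$, its modulus is at most $C(n+u)^d$. Integrating the last two bounds against $u^{j-1}e^{-u/2}$, we conclude that
$$
\|\mathcal L(F-F^*)\|\le\frac{C\eta}n,\qquad\mathcal L(F-F^*)\ge-\frac{C\eta}ne^{-u}\ \text{ on }[0,2n]. \tag{14}
$$

*Step 4: passage to $G_m$.* Fix $n$ so large that the constant in (14) satisfies $C/n<\min\{c,\varepsilon\}/2$. This fixes $\eta$. Put
$$
R=\frac{G_m-F^*}\eta=Pe^{-u}+\frac{F-F^*}\eta+\frac{G_m-e^{-u}}\eta .
$$
Direct differentiation gives
$$
\mathcal LG_m=\prod_{l=0}^{k+j-1}\Big(1-\frac lm\Big)\cdot\Big(1-\frac um\Big)_+^{m-k-j-1}\Big(\frac12-\frac{k+j}m+\frac u{2m}\Big).
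$$
For large $m$ this lies between $0$ and $e^{-3u/4}$. As $m\to\infty$, it converges to $\mathcal L(e^{-u})$ uniformly on $[0,2n]$ and, by dominated convergence, in norm. Together with (14), this gives $\|\mathcal LR-\sigma\|<\varepsilon$ and $\mathcal LR\ge0$ on $[u_0,2n]$. For $u\ge2n$ we have $\mathcal LR=\mathcal LG_m/\eta\ge0$. ∎

### C. Proof of the Existence Theorem

**Theorem 11 (Exact Compactly Supported Marginals).** *For every $h\in(0,1/2)$ there is $m(h)<\infty$ such that, for all $m\ge m(h)$ and $H\in[h,1-h]$, some real $H$-process has marginal density proportional to $(1-x^2/m)_+^m$ at time one.*

*Proof.* Suppose instead that $G_{m_i}\notin\mathcal K_{H_i}$, with $m_i\to\infty$. Pass to a subsequence as in Lemma 8(b). Choose $\theta\in(0,1)$ such that $M_*$ has no zero on $\operatorname{Re}s=-\theta$, and define $\Theta_*,\nu,\Lambda_*,\mathcal B_*$ from $M_*$.

All relevant zeros lie in $|s|<s_0$. By Hurwitz's theorem, the same $\theta$ and $\nu$ serve for $H_i$ when $i$ is large, and the zeros converge. Interpolation of a holomorphic function depends continuously on the nodes. With (9), (10) and dominated convergence, this gives
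$$
\Lambda_i\to\Lambda_*,\qquad\mathcal B_i\to\mathcal B_*\qquad\text{in operator norm}. \tag{15}
$$

*A remainder with room to spare.* Define
$$
\sigma_*(u)=\mathbb E\Big[V_*^{-k-j-1/2}\big(V_*^{-1}-\tfrac12\big)e^{-u/V_*}\Big]\ge0 .
$$
Direct integration gives $\|\sigma_*\|\le CM_*(-1)<\infty$ and $\hat\sigma_*(s)=\Gamma(s+j)M_*(s)$. Hence $\Lambda_*\sigma_*=0$ and $\Theta_*\hat\sigma_*=\Gamma$. Mellin inversion yields $\mathcal B_*\sigma_*(u)=e^{-u}$.

*Adjusting the linear conditions.* The map $\Lambda_*$ is onto $\mathbb R^\nu$ already on functions supported in $(0,u_0)$. Indeed, every $g\in C_c^\infty(0,u_0)$ arises in (8), from $\sigma=(-D-\frac12)g$. The functions $u^{s+j-1}(\log u)^l$, for distinct pairs $(s,l)$, are linearly independent on $(0,u_0)$. Complex $g$ therefore produce all interpolation data, and real $g$ produce all of $\mathbb R^\nu$.

Thus, for small $\tau>0$, there are $\psi_1,\dots,\psi_\nu$ supported in $(0,u_0)$ such that $\Lambda_*\psi_l=\tau\mathbf e_l$ and $|\mathcal B_*\psi_l|\le e^{-u_0}/2$ on $[0,u_0]$.

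Apply Lemma 10, with a small fixed $\varepsilon$, to each function $\sigma_*\pm\psi_l$. If $\nu=0$, apply it to $\sigma_*$ alone. For large $i$, this gives functions $R_l^\pm$ and numbers $\eta_l^\pm>0$ with
$$
G_{m_i}/\eta_l^\pm-R_l^\pm\in\mathcal K_{H_i},\qquad\mathcal LR_l^\pm\ge0\ \text{ on }[u_0,\infty).
$$
By (15), if $\varepsilon$ is small and $i$ is large, then $\mathcal B_i\mathcal LR_l^\pm>0$ on $[0,u_0]$. Also, each vector $\Lambda_i\mathcal LR_l^\pm$ is at distance less than $\tau/\sqrt\nu$ from $\pm\tau\mathbf e_l$. No hyperplane separates these vectors from the origin, so some convex combination $R$ of the $R_l^\pm$ satisfies $\Lambda_i\mathcal LR=0$.

Lemma 9 now gives $R\in\mathcal K_{H_i}$. The same convex combination shows that $CG_{m_i}-R\in\mathcal K_{H_i}$ for some $C>0$. Adding the two gives $G_{m_i}\in\mathcal K_{H_i}$, a contradiction. ∎

## VI. The Critical Index and the Generalized de Moivre–Laplace Theorem

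**Theorem 12 (Critical Index).** *There is a function $q_c:(0,1)\to[0,1)$ with the following property. For $0<q<2$, $0<H<1$, $0<r<1$ and $\beta>0$, stationary trials satisfying (1) exist if and only if $q\ge q_c(H)$. When they exist, they can be chosen ergodic. Moreover,*
$$
q_c(H)\ge\frac{2-5H}{2-3H}\quad\Big(H<\frac25\Big),\qquad\sup_{h\le H\le1-h}q_c(H)<1\quad\Big(0<h<\frac12\Big).
$$
*In particular, $q_c(H)\to1$ as $H\to0$.*

*Proof.* Let $q_c(H)$ be the infimum of those $q\in(0,1)$ for which $G_{1/(1-q)}\in\mathcal K_H$. Theorem 11 gives the upper bound, and Proposition 3 excludes $q<q_c(H)$.

If $q_c(H)>0$, the infimum is attained. Indeed, along a sequence $q\downarrow q_c(H)$ the processes have a common Hölder constant. A subsequence therefore converges in law to an $H$-process with the limiting marginal.

Next, let $X$ be an $H$-process whose marginal density is proportional to $(1-x^2)_+^m$, and let $q<q'<2$. Define
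$$
\mu(v)=\begin{cases}(1-v)_+^{1/(1-q')-m-1},&q'<1,\\ e^{-v},&q'=1,\\(1+v)^{-1/(q'-1)-m-1},&q'>1.\end{cases}
$$
Take an independent $T>0$ with density proportional to $v^{m+1/2}\mu(v)$. The density of $\sqrt T X_1$ is proportional to $\int(v-x^2)_+^m\mu(v)\,dv$, which is a $q'$-Gaussian by the beta and gamma integrals. Since $q'<2$, we have $\mathbb E\sqrt T<\infty$.

Proposition 4 applies to every constant multiple of $X$ and of $\sqrt TX$. This gives ergodic trials for every index in $(0,2)$ that is at least $q_c(H)$, and for all $r$ and $\beta$.

Finally, for $H<2/5$, condition (3) is equivalent to $q<(2-5H)/(2-3H)$. Theorem 5 then gives the lower bound. ∎

**Corollary 13.** *There is $q_0<1$ such that the following hold for every $r\in(0,1)$.*

*(a) Stationary trials with $(S_n-nr)/n^{q/2}\Rightarrow\mathcal G_{q,\beta}$ exist for no $\beta>0$ if $0<q<(9-\sqrt{33})/6$. Ergodic ones exist for every $\beta>0$ if $q_0\le q<2$.*

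*(b) Stationary trials with $d_K\big(S_n,b_q(\cdot\,;n,r)\big)\to0$ do not exist if $0<q<3/5$. Ergodic ones exist if $q_0\le q<1$.*

*Proof.* By Proposition 1 and continuity of the limit law, the convergence in (b) is equivalent to (1) with $H=q/(3-q)$ and one particular $\beta$.

For $H=q/2$, condition (3) reads $3q^2-9q+4>0$. For $H=q/(3-q)$, it reads $(5q-3)(q-2)>0$. These give the two impossibility statements.

For $1/2\le q\le1$, both exponents lie in $[1/5,4/5]$. Take $q_0\in[1/2,1)$ no smaller than the supremum of $q_c$ over this interval, and apply Theorem 12. For $q\ge1$, the inequality $q\ge q_c(q/2)$ is automatic. ∎

**Remark 14.** The numerical examples in [1] use $q=0.5$, $1.5$ and $1.8$. For the last two values, ergodic trials with the stated limit and scale exist. For $q=0.5$, stationarity requires $H\ge2/7$, whereas $q/2=1/4$ and $q/(3-q)=1/5$.

**Remark 15 (Local Form).** Suppose that $0<q<1$, that $q\ge q_c(H)$, and that $\mathcal G_{q,\beta}$ is supported in $|x|\le\min\{r,1-r\}$. If ergodicity is not required, one may simply take $S_n=\lfloor U+nr+X_n\rfloor$, where $X$ is an $H$-process with this marginal and $U$ is independent and uniform on $[0,1)$. Then
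$$
P(S_n=k)=\mathbb E\big(1-|nr+n^HX_1-k|\big)_+ .
$$
Hence $n^HP(S_n=k)$ differs from the $q$-Gaussian density at $(k-nr)/n^H$ by $o(1)$, uniformly in $k$. This is the local form of the de Moivre–Laplace theorem.

## VII. Conclusion

For stationary trials, the shape of a $q$-Gaussian limit constrains its scale. Compactly supported $q$-Gaussians occur at every scale $n^H$ with $0<H<1$, but each fixed $q\in(0,1)$ requires $H\ge2(1-q)/(5-3q)$. The scaling law proposed in [1] can therefore be realized by ergodic trials on a range that extends below $q=1$, and it cannot be realized by stationary trials on all of $0<q<2$.

The lower bound is explicit, whereas the construction uses compactness and polynomial approximation and gives no numerical value for $q_0$. It remains open to compute $q_c(H)$, and to decide whether $1-q_c(H)$ has exact order $H$ as $H\to0$.

## References

1. H. Suyari and A. M. Scarfone, "A constructive approach to $q$-Gaussian distributions: $\alpha$-divergence as rate function and generalized de Moivre–Laplace theorem," arXiv:2603.21391 (2026).
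2. S. Umarov, C. Tsallis, and S. Steinberg, "On a $q$-central limit theorem consistent with nonextensive statistical mechanics," Milan J. Math. **76**, 307 (2008).
3. A. Rodríguez, V. Schwämmle, and C. Tsallis, "Strictly and asymptotically scale-invariant probabilistic models of $N$ correlated binary random variables having $q$-Gaussians as $N\to\infty$ limiting distributions," J. Stat. Mech., P09006 (2008).
4. R. Hanel, S. Thurner, and C. Tsallis, "Limit distributions of scale-invariant probabilistic models of correlated random variables with the $q$-Gaussian as an explicit example," arXiv:0908.4438 (2009).
5. M. G. Hahn, X. Jiang, and S. Umarov, "On $q$-Gaussians and exchangeability," arXiv:0911.1176 (2009).
6. G. B. Bagci and T. Oikonomou, "A feedback-driven central limit theorem with $q$-Gaussian limits," arXiv:2611.20201 (2026).
7. J.-P. Thouvenot and B. Weiss, "Limit laws for ergodic processes," Stoch. Dyn. **12**, 1150012 (2012).
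8. J. Lamperti, "Semi-stable stochastic processes," Trans. Amer. Math. Soc. **104**, 62 (1962).
9. G. L. O'Brien and W. Vervaat, "Marginal distributions of self-similar processes with stationary increments," Z. Wahrsch. Verw. Gebiete **64**, 129 (1983).
10. T. Kamae, "Linear expansions, strictly ergodic homogeneous cocycles and fractals," Israel J. Math. **106**, 313 (1998).
11. J. von Neumann and I. J. Schoenberg, "Fourier integrals and metric geometry," Trans. Amer. Math. Soc. **50**, 226 (1941).
12. M. V. Berry and Z. V. Lewis, "On the Weierstrass–Mandelbrot fractal function," Proc. R. Soc. Lond. A **370**, 459 (1980).
13. J.-P. Kahane, "Hélices et quasi-hélices," Adv. Math. Suppl. Stud. **7B**, 417 (1981).
14. M. Talagrand, "Approximating a helix in finitely many dimensions," Ann. Inst. H. Poincaré Probab. Statist. **28**, 355 (1992).
15. P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," Bull. Soc. Math. France **111**, 429 (1983).
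16. R. E. Williamson, "Multiply monotone functions and their Laplace transforms," Duke Math. J. **23**, 189 (1956).
17. E. M. Stein, *Harmonic Analysis* (Princeton University Press, 1993).
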